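# Slow Infinite Convergence of the Simplex Method for Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal simplex method for second-order cone programs with $m\ge2$ equality constraints is studied. Every cone is given spare copies, and the most negative eigenvalue of the dual slack selects the entering ray. For the problem of the shortest polygonal line between two points of $\mathbb R^m$, a run through regular extreme points is constructed that needs on the order of $\log^{m-1}(1/\varepsilon)$ pivots to reach every small accuracy $\varepsilon$. Hence, for $m\ge3$, convergence need not be R-linear. No regular run is slower, up to a constant factor, if the primal and dual problems are strictly feasible and have unique, strictly complementary solutions.

**Keywords:** Second-order cone programming · Simplex method · Irregular extreme point · Rate of convergence

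## 1 Introduction

The feasible set in second-order cone programming (SOCP) [1] usually has a continuum of extreme points, so a simplex method may run forever. Pivoting methods for cone programs were developed by Pataki [2], Muramatsu [3], Hayashi, Okuno and Ito [4], and Zhadan [5]. Zhadan's method moves through *regular* extreme points, and a basic variable on the boundary of its cone may change its length but not its direction. The convergence theorem in [5] assumes that the solution is also regular, and it gives no rate.

The solution is irregular already in a very simple problem: among polygonal lines with $m+1$ links joining two points of $\mathbb R^m$, find the shortest. Here the method has no choice of pivot at all. We ask how long it can take to straighten the line.

Known estimates do not answer this question. The bound of Kitahara and Mizuno [6] for Dantzig's rule needs a lower bound on the positive basic variables, and none exists here. For the closely related exchange method of [4], an R-linear local rate has been conjectured, as reported in [7, Sect. 1.1].

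We prove that the worst case is $\Theta(\log^{m-1}(1/\varepsilon))$ pivots for accuracy $\varepsilon$. The main result is the lower bound, which is attained by one specially chosen infinite run. This run can be placed arbitrarily near the solution. Thus, when the most violated constraint enters, no R-linear local rate holds for all starting bases if $m\ge3$. The matching upper bound holds for all regular runs on every strictly feasible primal-dual pair with unique, strictly complementary solutions. In this class the polygonal line is therefore a worst case.

The construction nests one counter in another, in the spirit of Klee and Minty [8], but its length grows with the accuracy in a fixed dimension. Its bases are spherical analogues of the points "in good position" used by Kanda and Koizumi [9] for iterated circumcenters. In their sequences the oldest point always leaves, whereas here the ratio test decides.

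Section 2 describes the method. Section 3 gives three ways of reversing a pivot, and Sect. 4 assembles them into a slow run. Section 5 proves the upper bound.

## 2 Statement of the Problem and of the Method

Let $K^n=\{[x^0;\bar x]\in\mathbb R^n:x^0\ge\|\bar x\|\}$ and $\mathcal K=K^{n_1}\times\dots\times K^{n_r}$, where all $n_i\ge2$. For a matrix $\mathcal A$ with $m\ge2$ independent rows, consider the pair

$$\min\langle c,x\rangle,\quad \mathcal Ax=b,\quad x\in\mathcal K,\tag{1}$$

$$\max\langle b,u\rangle,\quad y=c-\mathcal A^Tu\in\mathcal K.\tag{2}$$

Both problems are assumed solvable. A *dual slack* is any vector $c-\mathcal A^Tu$, whether or not it lies in $\mathcal K$. A *ray* is a vector $s\in\mathcal K$ whose only nonzero block has the form $[1;d]$ with $\|d\|=1$.

**Definition 1.** A *basis* is a set $B$ of $m$ rays $s_j$ such that the vectors $\mathcal As_j$ are independent and $b=\sum\lambda_j\mathcal As_j$ with all weights $\lambda_j>0$.

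A basis determines the feasible point $x=\sum\lambda_js_j$ and a unique dual slack $y$ orthogonal to $B$. Put

$$\theta=-\min_s\langle y,s\rangle=\max_i\,(\|\bar y_i\|-y_i^0),$$

where $s$ ranges over all rays. If $\theta=0$, then $x$ is optimal. Otherwise a minimizing ray enters, and its weight grows, with $\mathcal Ax=b$ maintained, until an old weight vanishes. If only one vanishes, we obtain a new basis.

**Definition 2.** A *regular run* is a finite or infinite sequence of bases $B_0,B_1,\dots$ obtained in this way. We write $x^l,y^l,\theta_l,s^l$ for the point, slack, violation and entering ray at iteration $l$. Let $z_l=\langle c,x^l\rangle$ and $g_l=z_l-z^*$, where $z^*$ is the optimal value. Let $N(\varepsilon)$ be the number of indices $l$ with $g_l\ge\varepsilon$.

This is the method of [5, Sect. 4], with Dantzig's rule, applied after each block of (1) is repeated $m+1$ times. Indeed, placing the basic rays in different copies gives a regular extreme point with only facet basic variables. Every block then has a non-basic copy, which can receive the entering frame vector. We do not need the assertion of [5, Proposition 6] that violated blocks are non-basic. It fails in problem (3) below, where all blocks have the same slack.

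Regular runs are typical. Fix $\mathcal A$, $c$, the starting rays and a rule for choosing the entering ray from $y$. Only countably many sets of rays can then be reached, whatever $b$ is. So two weights vanish together only when $b$ lies in a countable union of hyperplanes.

For $b\in\mathbb R^m$ with $\|b\|=1$, the polygonal line problem is

$$\min\sum_{i=1}^{m+1}x_i^0,\qquad \sum_{i=1}^{m+1}\bar x_i=b,\qquad x_i\in K^{m+1}.\tag{3}$$

It is the repeated form of

$$\min x^0,\qquad \bar x=b,\qquad x\in K^{m+1}.\tag{4}$$

A basis amounts to independent unit vectors $d_1,\dots,d_m$ whose cone has $b$ in its interior. The dual vector satisfies $\langle u,d_j\rangle=1$, the slack is $[1;-u]$, and the objective value is $\langle b,u\rangle$. The entering direction $u/\|u\|$ is the spherical circumcenter of the basis.

## 3 Reversing a Pivot

We build the slow run for (4) backwards in time, using bases of a special form.

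Take orthonormal vectors $e_1,\dots,e_k$ and positive numbers $a_2,\dots,a_k$. Set $v_1=u_1=e_1$ and

$$v_j=u_{j-1}+a_je_j,\qquad u_j=u_{j-1}+\xi_je_j,\qquad 2\le j\le k,$$

where $\xi_j$ is determined by $\langle u_j,v_j\rangle=\|v_j\|$. Then $\langle u_j,v_i\rangle=\|v_i\|$ for all $i\le j$. So $u_j$ is the dual vector of the directions of $v_1,\dots,v_j$ within their span.

Put $\rho_j=(\|u_j\|^2-1)^{1/2}$ and $D_j=a_j-\xi_j$. Direct computation gives

$$\xi_j=\frac{\sqrt{1+\rho_{j-1}^2+a_j^2}-1-\rho_{j-1}^2}{a_j},\qquad D_j=\frac{\|v_j\|}{\|v_j\|+1}\cdot\frac{a_j^2+\rho_{j-1}^2}{a_j}.\tag{5}$$

Also $D_j^2=\|v_j-u_j\|^2=(\|v_j\|-1)^2+\rho_j^2$. Hence

$$D_j\ge\rho_j\ge\rho_{j-1},\qquad D_j\ge\frac{a_j^2+\rho_{j-1}^2}{2a_j}.\tag{6}$$

**Definition 3.** A *state* $\Sigma$ of order $k$ consists of these data and positive numbers $\beta_1,\dots,\beta_k$. The data with index $j$ form *level* $j$. Put $b_j=\sum_{i\le j}\beta_ie_i$, and let $\mathcal C_j$ be the cone generated by $v_1,\dots,v_j$. The state is *admissible* if $b_j\in\mathcal C_j$ for all $j\le k$. It is *strictly admissible* if each $b_j$ lies in the relative interior of $\mathcal C_j$.

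Up to isometry, a state is determined by its coordinates $a_j,\beta_j$. The coefficient of $v_k$ in $b_k$ is $\beta_k/a_k$, so the condition at level $k$ is equivalent to

$$b_{k-1}-(\beta_k/a_k)\,u_{k-1}\in\mathcal C_{k-1},\tag{7}$$

with the relative interior in the strict case.

**Definition 4.** A state $\Sigma'$ of order $k$ is a *predecessor* of $\Sigma$ if it has the same span, $b_k'=b_k$, $u_k'=v_k$, and the directions of $v_1,\dots,v_{k-1}$ occur among those of $v_1',\dots,v_k'$.

Suppose both states are strictly admissible, $k=m$ and $b_m=b$. Then they define bases of (4), and one pivot leads from $\Sigma'$ to $\Sigma$. Indeed, the direction of $v_m$ enters. The nonnegative representations of $b$ by the resulting $m+1$ directions form a segment whose ends are the two bases. This pivot lowers the objective by

$$\langle b,v_m-u_m\rangle=\beta_mD_m.\tag{8}$$

**Proposition 1 (Reflection).** *Let $\Sigma$ be admissible of order 2, with $a_2=\tan\varphi$, $\beta_2/\beta_1=\tan\omega$ and $\varphi<\pi/4$. Then $\Sigma$ has a strictly admissible predecessor with angles $\varphi'=2\varphi$ and $\omega'=2\varphi-\omega\in[\varphi,2\varphi)$.*

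*Proof.* Admissibility means $0<\omega\le\varphi$. Take $v_1'=e_1\cos2\varphi+e_2\sin2\varphi$, and take $v_2'$ in the direction of $e_1$. The vector $u_2'$ lies on their bisector and satisfies $\langle u_2',e_1\rangle=1$. Hence $u_2'=v_2$. ∎

**Proposition 2 (Doubling).** *Let $\Sigma$ be admissible of order $k\ge3$, with $a_k<1$. Replacing $a_k$ by $F(a_k,\rho_{k-1})$, where*

$$F(a,\rho)=\frac{(1+\rho^2)a+\sqrt{(1+\rho^2)(a^2+\rho^2)}}{1-a^2},$$

*gives an admissible predecessor with $D_k'<a_k'$. It is strictly admissible if $\Sigma$ is.*

*Proof.* By (5), the new value solves the equation $\xi_k'=a_k$. Thus $u_k'=v_k$ and $D_k'=a_k'-a_k$. Since $a_k'>a_k$, the point in (7) moves towards $b_{k-1}\in\mathcal C_{k-1}$. ∎

We shall use the evident bounds

$$\max\{2a,\rho\}\le F(a,\rho)\le\frac{1+\rho^2}{1-a^2}\,(2a+\rho).\tag{9}$$

The third move reduces the task to a state of lower order. For $k\ge3$, define $\psi\in(0,\pi/2)$ and $\gamma$ by

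$$\tan\psi=D_{k-1}/a_k,\qquad \gamma=\beta_{k-1}\tan\psi.$$

Let $\tilde\Sigma$ consist of the first $k-2$ levels of $\Sigma$ and the level

$$\tilde e_{k-1}=e_{k-1}\cos\psi+e_k\sin\psi,\quad \tilde a_{k-1}=a_{k-1}\cos\psi,\quad \tilde\beta_{k-1}=\beta_{k-1}\cos\psi+\beta_k\sin\psi.\tag{10}$$

**Proposition 3 (Carry).** *Let $\Sigma$ be admissible and $\gamma>\beta_k$. Then $\tilde\Sigma$ is admissible, strictly so if $\Sigma$ is. Let $\tilde\Sigma'$ be an admissible predecessor of $\tilde\Sigma$. Appending to it the level*

$$e_k'=e_{k-1}\sin\psi-e_k\cos\psi,\quad a_k'=a_{k-1}\sin\psi,\quad \beta_k'=(\gamma-\beta_k)\cos\psi\tag{11}$$

*gives an admissible predecessor of $\Sigma$, strictly admissible if $\tilde\Sigma'$ is. Moreover,*

$$D_k'=a_k/\cos\psi,\qquad a_k'\le\rho_{k-1}'\tan\psi.\tag{12}$$

*Proof.* From the definitions,

$$v_{k-1}=\tilde v_{k-1}+a_k'e_k',\qquad v_{k-1}-v_k=\frac{a_k}{\cos\psi}\,e_k',\qquad b_k=\tilde b_{k-1}+\beta_k'e_k'.\tag{13}$$

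Write $b_k=w+\mu v_{k-1}+\mu'v_k$, where $w\in\mathcal C_{k-2}$, $\mu\ge0$ and $\mu'=\beta_k/a_k>0$. Projecting along $e_k'$ gives

$$\tilde b_{k-1}=w+(\mu+\mu')\tilde v_{k-1}.$$

This proves the assertion about $\tilde\Sigma$.

Since $u_{k-1}'=\tilde v_{k-1}$, we have $v_k'=v_{k-1}$. For $j<k$,

$$\langle v_k,v_j'\rangle=\langle\tilde v_{k-1},v_j'\rangle=\|v_j'\|.$$

Also $\langle v_k,v_k'\rangle=\langle u_{k-1},v_{k-1}\rangle=\|v_k'\|$. Hence $u_k'=v_k$, and the new state is a predecessor.

By (13), $0<\beta_k'=\langle b_k,e_k'\rangle<(\mu+\mu')a_k'$. So the point in (7) for the new state lies strictly between $\tilde b_{k-1}$ and $w$. Both belong to $\mathcal C_{k-1}'$, and the first is a relatively interior point if $\tilde\Sigma'$ is strictly admissible.

Finally, (12) follows from $D_k'=\|v_{k-1}-v_k\|$ and $(\rho_{k-1}')^2=\|\tilde v_{k-1}\|^2-1\ge\tilde a_{k-1}^2$. ∎

## 4 A Slow Run for the Polygonal Line

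For $m=3$ the run is easy to picture. The basis is an isosceles spherical triangle, and pivots lower its apex towards the base. The descent ends almost on the base, so the next circumcenter is far away. A new descent then begins over a base half as long. Each further dimension inserts a whole descent before every pivot.

In this section $m$ is fixed, and asymptotic notation refers to $\delta\to0$. Put

$$\ell=\log(1/\delta),\qquad Q=\delta^{-1/(10m)},\qquad \bar\beta_k=\delta Q^{-4(k-2)},\qquad \bar D_k=\delta Q^{5(k-2)}.$$

Note that $\bar D_k\le\sqrt\delta$ for $k\le m$.

**Definition 5.** An admissible state of order $m$ is *good at scale $\delta$* if $\|b_m\|=1$, $a_2=\delta$, and

$$Q^{-2}\bar\beta_k\le\beta_k\le\bar\beta_k\quad(k\ge2),\qquad a_k\le\rho_{k-1},\quad D_k\le\bar D_k\quad(k\ge3).$$

By (5), such a state also has $\delta/3\le\rho_2\le D_2\le\bar D_2$.

**Proposition 4.** *Good states exist at all sufficiently small scales.*

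*Proof.* Take $a_2=\delta$ and $\beta_2=\delta/2$. For $k\ge3$ take $a_k=\rho_{k-1}$ and $\beta_k=\bar\beta_k$. Choose $\beta_1$ so that $\|b_m\|=1$.

For $k\ge3$, (5) gives $\xi_k<0$ and $\xi_k=O(\delta^3)$, so $a_k$ and $D_k$ equal $(\frac12+o(1))\delta$. The coefficients in $b_j=\sum\mu_iv_i$ satisfy

$$a_i\mu_i=\beta_i-\xi_i(\mu_{i+1}+\dots+\mu_j),$$

with $a_1=\xi_1=1$. For $j\ge2$, back substitution gives $0<\mu_i=o(1)$ when $i\ge3$, and $\mu_1,\mu_2=\frac12+o(1)$. Hence the state is admissible. ∎

Define a recursive procedure $\mathrm{Back}(k)$ that produces a predecessor of a state of order $k$. For $k=2$ it makes a reflection. For $k\ge3$ it compares $\gamma$ with

$$T=\max\{\bar\beta_k,\ (2+1/Q)\beta_k\}.$$

If $\gamma>T$, it makes a doubling. If $\gamma\le T$, it makes a carry, and calls $\mathrm{Back}(k-1)$ to obtain the predecessor of $\tilde\Sigma$.

An *epoch* starts from a good state at scale $\delta$. It applies $\mathrm{Back}(m)$ repeatedly, with $\delta$ fixed, and ends with the first application that contains a reflection.

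**Proposition 5.** *For sufficiently small $\delta$, an epoch is well defined and consists of $\Theta(\ell^{m-2})$ applications. It ends in a strictly admissible state that is good at a scale $\delta'\in[\frac32\delta,3\delta]$. All its states of order $m$ satisfy*

$$\delta^2\le a_k,\beta_k\le\sqrt\delta,\qquad \rho_k\le\sqrt\delta,\qquad 2\le k\le m.\tag{14}$$

*Proof.* Divide the calls at a level $k\ge3$ into *cycles*, each ending with a carry. Until that carry, the levels with indices less than $k$ do not change. For $k<m$, each call at level $k$ is immediately preceded by the change (10) of $a_k,\beta_k$ made by a carry at level $k+1$. We call this change a *perturbation*. Level $k$ is altered only by perturbations and by its own calls.

Consider at most the first $\ell^m$ applications of the epoch. We prove the following for every call at a level $k\ge3$, by induction in the order in which the calls begin.

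- (a) At a doubling, $a_k\le\sqrt\delta$. At a carry, $\tan\psi\le8Q^{-2}$ and $\gamma-\beta_k\ge\bar\beta_k/(5Q)$. In particular, the move is permitted.
- (b) The call produces values $a_k',D_k'\le\bar D_k$.

*Bounds on $\beta_k$.* In (10) we have $0<\beta_k<\beta_{k-1}\tan\psi$. So a perturbation multiplies both coordinates by factors between $\cos\psi$ and $1/\cos\psi$, and it decreases the coordinate $a$. By the induction hypothesis these factors are $1+O(Q^{-4})$.

An earlier carry at level $k$ produced a value satisfying

$$\bar\beta_k/(6Q)\le\beta_k'\le T-\beta_k\le\max\{\bar\beta_k,(1+1/Q)\beta_k\}.\tag{15}$$

Each application contains at most one perturbation and one call per level. Since $\ell^m/Q\to0$, up to the present call we have

$$\tfrac12Q^{-2}\bar\beta_j\le\beta_j\le\tfrac32\bar\beta_j,\qquad 2\le j\le m.\tag{16}$$

Therefore $\bar\beta_k\le T\le4\bar\beta_k$, and $\frac23Q^{-4}\le T/\beta_{k-1}\le8Q^{-2}$. The rule compares $T/\beta_{k-1}$ with $D_{k-1}/a_k$, so

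$$a_k<\tfrac32Q^4D_{k-1}\ \text{ at a doubling},\qquad a_k\ge\tfrac18Q^2D_{k-1}\ \text{ at a carry}.\tag{17}$$

Since $D_{k-1}\le\bar D_{k-1}$, this gives the first two inequalities of (a).

*Proof of (b).* A cycle begins with $a_k\le\rho_{k-1}\le D_{k-1}$, by goodness or by (12). Its first call is therefore a doubling. By (9) and (17), a doubling gives $D_k'<a_k'\le4Q^4D_{k-1}$.

A carry follows a doubling at the same level, so it gives $D_k'\le5Q^4D_{k-1}$ by (12). It also gives $a_k'\le a_{k-1}\le\bar D_{k-1}$. This proves (b).

*The last inequality of (a).* Let the present call be a carry. Let $a^-,\gamma^-,T^-$ be the values at the preceding call at level $k$, so that $\gamma^->T^-$. By (9) and (17),

$$a_k\le(1+3\delta)(2a^-+8Q^{-2}a_k),$$

whence $a_k\le(2+O(Q^{-2}))a^-$. Moreover $T=(1+O(Q^{-4}))T^-$ and $\gamma=\gamma^-a^-/a_k$. Thus

$$\gamma-\beta_k\ge\frac{T}{2+O(Q^{-2})}-\frac{T}{2+1/Q}\ge\frac{\bar\beta_k}{5Q}.$$

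This completes the induction.

*Length of the epoch.* After the first call of a cycle, $a_k\ge\rho_{k-1}\ge\delta/3$. From one call of the cycle to the next, $a_k$ grows by a factor of at least $3/2$, and it stays below 1. So every cycle, complete or not, has $O(\ell)$ calls.

On the other hand, $\max\{a_k,D_{k-1}\}$ starts at $D_{k-1}$ and grows by a factor of at most 4 per call. By (17) it must reach $Q^2D_{k-1}/8$. Hence a complete cycle has $\Theta(\ell)$ calls.

Calls at level $k-1$ correspond to complete cycles at level $k$. Level 2 is therefore reached after $\Theta(\ell^{m-2})$ applications, which is fewer than $\ell^m$.

*The final state.* The last application makes carries at levels $m,\dots,3$ and then a reflection. Its result is strictly admissible by Propositions 1 and 3. Proposition 1 gives

$$\delta'=a_2'=(2+o(1))\delta,\qquad (1-o(1))\delta\le\beta_2'\le\delta'.$$

For $k\ge3$, (12) gives $a_k'\le\rho_{k-1}'$. When $\delta$ is replaced by $\delta'$, the number $\bar D_k$ increases, $\bar\beta_k$ increases by a bounded factor exceeding $3/2$, and $Q$ changes by a bounded factor. So (b), (15) and (16) show that the result is good at scale $\delta'$.

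Finally, (6) gives $a_k\ge(\delta/3)^2/(2\sqrt\delta)\ge\delta^2$ for $k\ge3$. The other bounds in (14) follow from (6), (b), (16) and the values at level 2 just found. ∎

**Theorem 1.** *For every $m\ge2$ and every unit vector $b$, problem (3) has an infinite regular run such that, for some constant $C$,*

$$g_l\ge\exp\bigl(-C(l+1)^{1/(m-1)}\bigr),\qquad l=0,1,\dots$$

*Consequently, $N(\varepsilon)=\Omega(\log^{m-1}(1/\varepsilon))$ as $\varepsilon\to0$. All basic directions of the run can be confined to any prescribed neighborhood of $b$.*

*Proof.* Fix $\bar\delta$ so small that Propositions 4 and 5 hold at all scales up to $\bar\delta$. For $\nu\ge1$, start from a good state at scale $3^{-\nu}\bar\delta$ and perform epochs until the scale first exceeds $\bar\delta$. There are at least $\nu$ epochs.

Read the states in reverse order, and number the epochs $n=1,2,\dots$ in that order. The scale $\delta_n$ of epoch $n$ satisfies

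$$3^{-n}\bar\delta\le\delta_n\le(2/3)^{n-1}\bar\delta.$$

Its length is therefore $\Theta(n^{m-2})$, uniformly in $\nu$.

By (14) and a diagonal argument, we can choose a subsequence of values of $\nu$ along which, in each epoch, the list of moves is eventually constant and all coordinates converge. The moves are continuous in the coordinates, and admissibility is a closed condition. The bounds (14) keep all coordinates positive and all moves permitted in the limit.

We obtain an infinite sequence of admissible states, each a predecessor of the next. Every state arises from a later one by moves that include a reflection. By Propositions 1–3, every state is therefore strictly admissible. Placing the states successively in $\mathbb R^m$, with $b_m=b$, gives a regular run. By (14), its directions lie within $O(\sqrt{\bar\delta})$ of $b$.

Let the pivot from $l$ to $l+1$ belong to epoch $n$. By (8), (6) and (14),

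$$g_l\ge\tfrac12\delta_n^4\ge\tfrac12\bar\delta^4\,3^{-4n}.$$

Summing the lengths of the preceding epochs gives $n=O((l+1)^{1/(m-1)})$, and the theorem follows. ∎

## 5 Upper Bound for the General Problem

We return to (1), (2) under the following hypothesis.

**Assumption A.** Both problems are strictly feasible, their solutions $x^*,y^*$ are unique, and $x^*+y^*\in\operatorname{int}\mathcal K$.

Uniqueness and strict complementarity are generic properties [10]. Problem (4) satisfies the assumption with $x^*=[1;b]$ and $y^*=[1;-b]$.

Below, $C$ denotes positive constants that depend on the problem but not on the run. Let $\mathbf e$ be the vector with all blocks $[1;0]$. Then $y^l+\theta_l\mathbf e\in\mathcal K$, and

$$\langle y^k,x^l\rangle=z_l-z_k,\qquad g_l=\langle y^*,x^l\rangle=-\langle y^l,x^*\rangle\le C\theta_l.\tag{18}$$

The first inequality in the next proposition is a standard square-root error bound (cf. [11]).

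**Proposition 6.** *Let $y$ be a dual slack, and let $\theta\ge0$ satisfy $y+\theta\mathbf e\in\mathcal K$ and $\langle y,x^*\rangle\le\theta$. Then, for every ray $s$,*

$$\|y-y^*\|^2\le C\theta(1+\theta),\qquad |\langle y-y^*,s\rangle|\le\tfrac12\langle y^*,s\rangle+C\theta.$$

*Proof.* Put $w=y+\theta\mathbf e$. Then $0\le\langle w_i,x_i^*\rangle\le C\theta$ for each block. Define a subspace $V=\prod V_i$ as follows.

1. If $x_i^*=0$, then $y_i^*$ is interior. Take $V_i=\mathbb R^{n_i}$.
2. If $x_i^*$ is interior, then $y_i^*=0$ and $\|w_i\|\le C\theta$. Take $V_i=\{0\}$.
3. Otherwise $x_i^*$ and $y_i^*$ are positive multiples of $[1;d]$ and $[1;-d]$. Take $V_i=\mathbb Ry_i^*$. Here $\|\bar w_i+w_i^0d\|^2\le2w_i^0\langle w_i,[1;d]\rangle$.

Thus $\operatorname{dist}(w,V)^2\le C\theta\|w\|$. The subspace $V$ meets the range of $\mathcal A^T$ only at zero, since otherwise a small shift of $y^*$ would give another solution. Hence

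$$\|y-y^*\|^2\le C\operatorname{dist}(y,V)^2\le C\theta(1+\theta+\|y-y^*\|),$$

which gives the first inequality.

The second follows at once if $\theta\ge1$. Let $\theta<1$, and let $s$ belong to block $i$. In case 1, use $\langle y^*,s\rangle\ge1/C$ and $\|y-y^*\|\le C\sqrt\theta$. In case 2, use $\|y_i\|\le C\theta$. In case 3, let $s^*$ be the ray of $x_i^*$. Then $|\langle y-y^*,s^*\rangle|\le C\theta$ and $\|s-s^*\|^2\le C\langle y^*,s\rangle$, so

$$|\langle y-y^*,s\rangle|\le C\theta+C\sqrt{\theta\langle y^*,s\rangle}.$$

The arithmetic-geometric mean inequality finishes the proof. ∎

We regard a ray that leaves and later returns as a new ray. Then $B_k\cap B_l$ consists of the rays that stay basic from iteration $k$ to iteration $l$.

Let $k<l$ and $g_l>0$. List the rays of $B_l\setminus B_k$, followed by $s^l$, as $s^{k_1},\dots,s^{k_q}$, where $k\le k_1<\dots<k_q=l$. Put $\tau_j=\min_{i\ge j}\theta_{k_i}$. Since $\langle y^{k_i},s^{k_j}\rangle\le0$ for $i\ge j$, Proposition 6 and (18) give, for every iteration $h$,

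$$\langle y^*,s^{k_j}\rangle\le C\tau_j,\qquad |\langle y^h,s^{k_j}\rangle|\le C(\theta_h+\tau_j),\qquad g_l\le C\tau_j.\tag{19}$$

**Proposition 7.** *If $w-\sum_j w_js^{k_j}$ lies in the span of $B_k\cap B_l$, where the $w_j$ are real numbers, then*

$$\sum_j\tau_j|w_j|\le C\max_j|\langle y^{k_j},w\rangle|.$$

*In particular, the weights $\lambda_j$ of the rays $s^{k_j}$ in $x^l$ satisfy*

$$\sum_j\tau_j\lambda_j\le C(z_k-z_l).\tag{20}$$

*Proof.* Denote the maximum by $\Delta$. The slack $y^{k_j}$ is orthogonal to $B_k\cap B_l$ and to $s^{k_i}$ for $i<j$. So (19) gives

$$\theta_{k_j}|w_j|\le\Delta+C\sum_{i>j}(\theta_{k_j}+\tau_i)|w_i|.$$

Multiply by $\tau_j/\theta_{k_j}\le1$ and use $\tau_j\le\tau_i$ to obtain

$$\tau_j|w_j|\le\Delta+2C\sum_{i>j}\tau_i|w_i|.$$

Since $q\le m+1$, downward induction proves the first claim. For (20), take $w=x^l$ and use (18). ∎

From now on $0<\varepsilon\le1/2$ and $L=\log(1/\varepsilon)$.

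**Proposition 8.** *Suppose that $\kappa$ rays stay basic during an interval of iterations with $g_l\ge\varepsilon$. Then the interval contains at most $(CL)^{m-\kappa}$ iterations.*

*Proof.* The case $\kappa=m$ is trivial. Let $P$ be the set of these $\kappa<m$ rays. Starting from the first iteration $l_0$, let $l_i$ be the first iteration of the interval after $l_{i-1}$ with $B_{l_{i-1}}\cap B_{l_i}=P$. Continue as long as possible, obtaining $l_1,\dots,l_R$. These indices cut the interval into $R+1$ pieces, in each of which $\kappa+1$ rays stay basic. By downward induction on $\kappa$, it suffices to prove $R\le CL$.

Put $\Delta_i=z_{l_{i-1}}-z_{l_i}>0$, and let $\Lambda_i$ be the total weight outside $P$ in $x^{l_i}$. Let $\sigma_i$ be the least violation on $[l_{i-1},l_i]$, attained at iteration $h_i$. Let $\sigma=\min\sigma_i$ be attained at iteration $h$.

All slacks in the interval are orthogonal to $P$. Applying (19) and (20) to the pair $l_{i-1},l_i$ gives

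$$\sigma\Lambda_i\le C\Delta_i,\qquad |z_{l_i}-z_h|=|\langle y^h,x^{l_i}\rangle|\le C\Delta_i.\tag{21}$$

Throughout the interval, Proposition 6 and (18) give $\|y^l\|\le C\theta_l/\varepsilon$. Apply Proposition 7 to the pivot direction $w$ at iteration $l_i$. Since $\mathcal Aw=0$, all dual slacks have the same scalar product with $w$. Hence

$$\sigma_i\sum_j|w_j|\le C|\langle y^h,w\rangle|\le C\frac{\sigma}{\varepsilon}\sum_j|w_j|.$$

The coefficient of the entering ray is nonzero, so $\sigma_i\le C\sigma/\varepsilon$. For $1<i<R$ and every $i'$, it follows that

$$\Delta_i\le z_{h_1}-z_{h_R}=\langle y^{h_R}-y^{h_1},x^{l_{i'}}\rangle\le C\varepsilon^{-2}\sigma\Lambda_{i'}\le C\varepsilon^{-2}\Delta_{i'}.$$

Thus the numbers $\Delta_i$ with $1<i<R$ fall into at most $CL$ classes of the form $[\Delta,2\Delta)$. Within one class, the segments $[z_{l_i},z_{l_{i-1}}]$ have disjoint interiors and lengths at least $\Delta$. By (21), they lie within distance $C\Delta$ of $z_h$. So each class has at most $C$ members, and $R\le CL$. ∎

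Taking $\kappa=0$ gives $N(\varepsilon)\le CL^m$. It remains to remove one logarithm.

Let $x^*$ have $r_F$ nonzero boundary blocks and $r_I$ interior blocks. Then $p=r_F+2r_I$ is the least number of rays of which $x^*$ is a nonnegative combination. Since $x^*$ is an extreme point, its minimal face in $\mathcal K$ has dimension at most $m$ [2], and so $p\le m$. If a basis exists, then $b\ne0$ and $p\ge1$.

**Theorem 2.** *Let Assumption A hold and $m\ge2$. Put $\bar p=\max\{p,2\}$. Every regular run satisfies*

$$N(\varepsilon)\le C\log^{m+1-\bar p}(1/\varepsilon),\qquad 0<\varepsilon\le\tfrac12,$$

*where $C$ does not depend on the starting basis. In particular, $N(\varepsilon)=O(\log^{m-1}(1/\varepsilon))$.*

*Proof.* By Proposition 8, we may assume that $\varepsilon$ is below any fixed positive threshold. It suffices to prove the bound for the number of iterations with $\varepsilon\le g_l<\varepsilon^{2/3}$. Indeed, the bounds for $\varepsilon,\varepsilon^{2/3},\varepsilon^{4/9},\dots$ form a decreasing geometric progression. Since $x^*$ is unique, the points $x^l$ in this range are uniformly close to $x^*$ when $\varepsilon$ is small.

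Discard the iterations during which some ray of the first basis in this range survives. By Proposition 8 there are at most $CL^{m-1}$ of them. We do this only when $p=1$, in which case $m-1=m+1-\bar p$.

For the remaining iterations $k<l$, we claim that

$$|B_k\cap B_l|<\bar p\quad\Longrightarrow\quad g_l\le C(z_k-z_l).\tag{22}$$

Given (22), split the range successively into maximal intervals with $\bar p$ common rays. From the start of one interval to the start of the next, the gap is divided by at least $1+1/C$. So there are at most $CL$ intervals. Each has at most $(CL)^{m-\bar p}$ iterations by Proposition 8, and the theorem follows.

To prove (22), let $\Lambda$ be the total weight of $B_l\setminus B_k$ in $x^l$. By (19) and (20), $\Lambda g_l\le C(z_k-z_l)$. So (22) holds whenever $\Lambda$ is bounded below by a positive constant.

*Case $p\ge2$.* Nonnegative combinations of $p-1$ rays form a closed set that does not contain $x^*$. Since $x^l$ is close to $x^*$, we have $\Lambda\ge1/C$.

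*Case $p=1$.* Write $x^*=\lambda^*s^*$, with $s^*$ in the first block. All other blocks of $y^*$ are interior. We may assume $\Lambda<\lambda^*/2$. The total weight $\langle\mathbf e,x^l\rangle$ is close to $\lambda^*$, so $B_k\cap B_l$ consists of one ray $s$, of weight at least $\lambda^*/4$. Because of the discarded iterations, $s=s^h$ for an iteration $h$ with $g_h\le g_l^{2/3}$.

By (18), $\langle y^*,s\rangle\le Cg_l$. Hence $s$ lies in the first block and $\|s-s^*\|^2\le Cg_l$. Write this block of $s$ as $[1;d]$. The entering rule gives $\bar y_1^h=-\|\bar y_1^h\|d$, and therefore

$$-g_h/\lambda^*=\langle y^h,s^*\rangle=-\theta_h+\tfrac12\|\bar y_1^h\|\,\|s-s^*\|^2.$$

Since $\|y^h\|\le C(1+\theta_h)$ and $g_l$ is small, we get $\theta_h\le Cg_l^{2/3}$. In particular, $y^h$ is close to $y^*$.

Move from $y^h$ towards a fixed strictly feasible dual slack, and let $\tilde y$ be the first point reached in $\mathcal K$. Then $\|\tilde y-y^h\|\le C\theta_h$. The point $\tilde y$ lies on the boundary of $\mathcal K$ near $y^*$. So its first block is a positive multiple of $[1;-\tilde d]$, where $\|\tilde d\|=1$ and $\|\tilde d-d\|\le C\theta_h$. It follows that

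$$\langle\tilde y,s\rangle\le C\theta_h^2\le Cg_l^{4/3},\qquad 0\le\langle\tilde y,x^*\rangle\le Cg_l.$$

Proposition 6, applied to $\tilde y$ with $\theta=Cg_l$, and (19) give $\langle\tilde y,s^{k_j}\rangle\le C\tau_j$. Hence, by (20),

$$g_l=\langle\tilde y,x^l-x^*\rangle\le\langle\tilde y,x^l\rangle\le Cg_l^{4/3}+C(z_k-z_l).$$

For small $\varepsilon$ the first term on the right is at most $g_l/2$. This proves (22). ∎

## 6 Conclusion

For regular runs under Assumption A, the worst-case number of pivots with $m\ge2$ equality constraints has order exactly $\log^{m-1}(1/\varepsilon)$. The polygonal line problem attains it.

Two questions remain open. The slow run starts from a specially chosen basis, and we do not know whether almost every starting basis of (3) gives R-linear convergence. Also, for fixed $p$ with $2\le p<m$, the worst exponent is determined only to within one. Theorem 2 bounds it by $m-p+1$. It is at least $m-p$, as the direct sum of (4) in dimension $m-p+1$ with $p-1$ one-dimensional copies of (4) shows.

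## References

1. Alizadeh, F., Goldfarb, D.: Second-order cone programming. Math. Program. Ser. B **95**, 3–51 (2003)
2. Pataki, G.: Cone-LP's and semidefinite programs: geometry and a simplex-type method. In: IPCO 1996. LNCS, vol. 1084, pp. 162–174. Springer, Heidelberg (1996)
3. Muramatsu, M.: A pivoting procedure for a class of second-order cone programming. Optim. Methods Softw. **21**(2), 295–314 (2006)
4. Hayashi, S., Okuno, T., Ito, Y.: Simplex-type algorithm for second-order cone programmes via semi-infinite programming reformulation. Optim. Methods Softw. **31**(6), 1272–1297 (2016)
5. Zhadan, V.: A variant of the simplex method for second-order cone programming. In: MOTOR 2019. LNCS, vol. 11548. Springer, Cham (2019)
6. Kitahara, T., Mizuno, S.: A bound for the number of different basic solutions generated by the simplex method. Math. Program. **137**, 579–586 (2013)
7. Luo, X., Wächter, A.: A quadratically convergent sequential programming method for second-order cone programs capable of warm starts. arXiv:2207.03082 (2022)
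8. Klee, V., Minty, G.J.: How good is the simplex algorithm? In: Inequalities III, pp. 159–175. Academic Press, New York (1972)
9. Kanda, S., Koizumi, J.: On iterated circumcenter sequences. arXiv:2407.19767 (2024)
10. Pataki, G., Tunçel, L.: On the generic properties of convex optimization problems in conic form. Math. Program. **89**, 449–457 (2001)
11. Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. **10**, 1228–1248 (2000)
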